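\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathscr{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ve}{\varepsilon}

\title{\bf The Price of Unknown Variances in a Two Dimensional Backward Heat Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of $\theta=u(\cdot,\cdot,0)$, where
\[
u_t-a(t)(u_{xx}+u_{yy})=f\quad\text{in }(0,\pi)^2\times(0,T)
\]
and $a,f$ are known, from $N$ readings on a grid,
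\[
d_{ij}=u(x_i,y_j,T)+\sigma_{ij}W_{ij},\qquad W_{ij}\sim\mathcal N(0,1).
\]
The noise levels $\sigma_{ij}$ are drawn from an arbitrary law on a bounded interval, and some may vanish. We ask how much is lost by not knowing them. For a Sobolev class of mixed smoothness $(\alpha,\beta)$, and in a range of laws covering logarithmic as well as polynomial rates, the largest possible ratio of the two minimax risks tends to $(2+\sqrt3)^{\min(\alpha,\beta)}$. More precisely, suppose that sensors with a fixed noise level resolve $K_0$ Fourier modes and that the given sensors would resolve $K$ modes if their variances were known. Then one estimator, which uses neither the variances nor their law, resolves asymptotically $\max\{K_0,K-\sqrt{2K_0K}\}$ modes. This number cannot be improved.
\end{abstract}

\section{Introduction}

Heat conduction damps fine details exponentially. For this reason, the error in reconstructing an initial temperature from noisy final data usually decreases only logarithmically with the number of measurements. This conclusion treats all sensors as comparably noisy. An array may, however, contain a few sensors that are far better than the others, without our knowing which they are.

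To state the problem, let $\Omega=(0,\pi)^2$ and $0<a_1\le a(t)\le a_2$, and consider
\begin{equation}\label{pde}
u_t-a(t)\Delta u=f\ \text{ in }\Omega\times(0,T),\qquad u|_{\partial\Omega}=0,\qquad u(\cdot,0)=\theta,\qquad u(\cdot,T)=h .
\end{equation}
Put $\phi_{p,q}(x,y)=\frac2\pi\sin px\sin qy$. For given $\alpha,\beta,E>0$, the unknown $\theta$ belongs to
\[
\cC=\Big\{\theta\in L^2(\Omega):\ \sum_{p,q\ge1}p^{2\alpha}q^{2\beta}\langle\theta,\phi_{p,q}\rangle^2\le E^2\Big\}.
\]
Let $\cZ$ be the grid of the $N=nm$ points $\big(\frac{\pi(2i-1)}{2n},\frac{\pi(2j-1)}{2m}\big)$, where $\min(n,m)\ge N^{c_0}$ for a fixed $c_0>0$. We observe
\begin{equation}\label{data}
d_z=h(z)+\xi_z,\qquad \xi_z=\sigma_zW_z,\qquad z\in\cZ,
\end{equation}
with independent standard normal $W_z$ and $0\le\sigma_z\le V$.

This model for the final data is that of Minh, Khanh, Tuan and Trong \cite{MKTT}. They allow the $\sigma_z$ to be unknown, unequal and even zero, but their error bound, of order $(\log n)^{-\alpha}+(\log m)^{-\beta}$, uses only the upper limit $V$. We ask whether accurate sensors can be exploited without being identified, and what it costs not to know the $\sigma_z$.

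We make two assumptions, whose role is explained in Section 5. First, $f$ is bounded and known, so by linearity we take $f=0$. Second, the $\sigma_z$ are drawn independently, and independently of the $W_z$, from a law $Q$ on $[0,V]$. This law is arbitrary and may depend on $n,m$. With $\|\cdot\|$ the norm of $L^2(\Omega)$, let
\[
R(Q)=\inf_{\hat\theta}\sup_{\theta\in\cC}\EE\|\hat\theta-\theta\|^2 ,
\]
where $\hat\theta$ may use the $d_z$ and $Q$. Let $R^*(Q)\le R(Q)$ be the same quantity when $\hat\theta$ may also use the $\sigma_z$.

The answer is expressed through
\[
A=\int_0^Ta(t)\,dt,\quad b=\frac{4A}{\pi},\quad L=\log N,\quad K_0=\frac{L}{2b},\quad
\gamma=\min(\alpha,\beta),\quad \rho(K)=E^2\Big(\frac{4K}{\pi}\Big)^{-\gamma}.
\]
Here $\rho(K)$ is asymptotically the worst squared error left when the first $K$ Fourier modes are known. Let $K(Q)$ be the unique solution of
\begin{equation}\label{KQ}
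H(e^{-bK})=K,\qquad\text{where}\quad H(w)=N\int\min\Big(1,\frac{w^2}{s^2}\Big)\,dQ(s),
\end{equation}
and put
\[
\Psi(K)=\max\big\{K_0,\ K-\sqrt{2K_0K}\big\},\qquad \bar K=\sqrt{\min(n,m)} .
\]
We prove that, for $K(Q)\le\bar K$,
\[
R^*(Q)=(1+o(1))\,\rho(K(Q)),\qquad R(Q)\le(1+o(1))\,\rho\big(\Psi(K(Q))\big).
\]
The second bound is attained without knowledge of $Q$, and the function $\Psi$ is optimal. It follows that the largest ratio $R(Q)/R^*(Q)$ in this range tends to $(2+\sqrt3)^\gamma$. The full statement is Theorem \ref{main}.

Two lines of earlier work are relevant. The first concerns statistical inverse problems for the heat equation; see \cite{MR,GK,BH,Cav,MKTT}. It provides the logarithmic rate and, for Gaussian white noise, sharp constants \cite{GK}. It does not draw on unidentified accurate observations.

The second concerns the common mean of observations with unknown, unequal variances. Chierichetti, Dasgupta, Kumar and Lattanzi \cite{CDKL} showed that ignorance of the variances can cost a power of the sample size. Further estimators appear in \cite{PJL,DLLZ}. In the subset-of-signals model of Liang and Yuan \cite{LY}, Compton and Valiant \cite{CV} obtained the optimal error up to logarithmic factors, once the number of accurate observations exceeds a large multiple of $\log N$. Later work treats high dimensions \cite{DKLP} and normal scale mixtures \cite{HSS}. Finite dimensional linear regression is treated in \cite{PJL} and, including a planted version, by Compton and Schramm \cite{CS}.

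In the present problem the number of parameters to be fitted is determined by the number of accurate sensors, and the largest loss occurs when both are of order $\log N$. Bounds with logarithmic factors or unspecified constants do not locate this transition. To our knowledge, the function $\Psi$ and the exact price of unknown variances are new.

Several ingredients are borrowed. Screening by a median before looking for a tight cluster comes from \cite{CDKL,PJL,DLLZ}, and combining several valid confidence statements is used in \cite{DLLZ,CV}. The lower bound uses the second moment method \cite{IS}. Counting the random points through which a smooth function can pass is the theme of \cite{ADHT}.

Section 2 studies Fourier sums on random subsets of the grid. Section 3 proves the lower bounds. Section 4 constructs the estimators and proves the main theorem. Section 5 contains examples.

\section{Fourier sums on random subsets of the grid}

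Throughout, $\ve\in(0,10^{-3})$ is fixed and $N$ is sufficiently large. The positive constants $c,C$ and all $o(1)$ terms may depend on $A,E,\alpha,\beta,V,c_0,\ve$, but not on $Q$ or $\theta$. The function $\Psi$ is nondecreasing, and
\begin{equation}\label{psi}
K\le(2+\sqrt3)\,\Psi(K),\quad\text{with equality exactly at }K=(2+\sqrt3)K_0 .
\end{equation}
Since $H(w)\ge N\min(1,w^2/V^2)$ and $H(w)\ge NQ(\{0\})$, we have
\begin{equation}\label{Klow}
K(Q)\ge\max\{K_0-C\log L,\ NQ(\{0\})\}.
\end{equation}

List the $\phi_{p,q}$ as $\phi_1,\phi_2,\dots$ so that the eigenvalues $\lambda_j=p^2+q^2$ are nondecreasing. Counting lattice points in a quarter disc gives $\sqrt{4j/\pi}\le\sqrt{\lambda_j}\le\sqrt{4j/\pi}+\sqrt2$. Hence
\begin{equation}\label{weyl}
bj\le A\lambda_j\le bj+C\sqrt j,\qquad \sqrt{\lambda_j}\le3\sqrt j .
\end{equation}
Write $g_j=\langle g,\phi_j\rangle$, and note that $|g_j|\le\|g\|\le\pi\|g\|_\infty$. Let $\cP_l$ be the span of $\phi_1,\dots,\phi_l$ and $\Pi_l$ the orthogonal projection onto it. The final temperature is $h_\theta=\sum_je^{-A\lambda_j}\theta_j\phi_j$. Put $\cH=\{h_\theta:\theta\in\cC\}$ and $\cG=\cH-\cH$. Then
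\begin{equation}\label{tail}
|g_j|\le2Ee^{-bj},\qquad\|g-\Pi_lg\|_\infty\le Ce^{-bl}\qquad(g\in\cG,\ l\ge0).
\end{equation}

The first lemma converts accuracy at time $T$ into accuracy at time $0$.

\begin{lemma}\label{cut}
Let $\theta,\theta'\in\cC$ satisfy $\|h_{\theta'}-h_\theta\|_\infty\le e^{-b\kappa}$, and put $l(\kappa)=\lfloor\kappa-\kappa^{2/3}\rfloor$. Then $\|\Pi_{l(\kappa)}\theta'-\theta\|^2\le(1+o(1))\rho(\kappa)$ as $\kappa\to\infty$.
\end{lemma}

\begin{proof}
Let $l=l(\kappa)$. By \eqref{weyl}, $\|\Pi_l(\theta'-\theta)\|\le\pi e^{A\lambda_l-b\kappa}\le e^{-b\kappa^{2/3}/2}$ for large $\kappa$. Since $p^{2\alpha}q^{2\beta}\ge(p^2+q^2-1)^\gamma$, we also have $\|\theta-\Pi_l\theta\|^2\le E^2(\lambda_{l+1}-1)^{-\gamma}=(1+o(1))\rho(\kappa)$.
\end{proof}

Next we need a discrete inequality of Remez type.

\begin{lemma}\label{remez}
Let $k\ge1$, $0<\delta<1$ and $\delta\min(n,m)\ge7\sqrt k$. Put $\Gamma(k,\delta)=(4e/\delta)^{12\sqrt k}$. For each $P\in\cP_k$, at most $2\delta N$ points of $\cZ$ satisfy $|P(z)|<\|P\|_\infty/\Gamma(k,\delta)$.
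\end{lemma}

\begin{proof}
In each variable, $P$ is a trigonometric polynomial of degree at most $D=\lfloor3\sqrt k\rfloor$. Put $\omega=(\delta/4e)^{2D}$. Suppose that a trigonometric polynomial $v$ of degree at most $D$ satisfies $|v|<\omega\|v\|_\infty$ at $\delta n$ or more abscissae of the grid. Taking every $\lfloor\delta n/(2D+1)\rfloor$-th of them, we find $t_0,\dots,t_{2D}$ with
\[
|e^{it_r}-e^{it_s}|\ge\frac{\delta|r-s|}{2D+1}.
\]
The function $e^{iDx}v(x)$ is a polynomial of degree at most $2D$ in $e^{ix}$. On the unit circle, Lagrange interpolation at these nodes has norm at most
\[
\sum_{r=0}^{2D}\frac{(2(2D+1)/\delta)^{2D}}{r!\,(2D-r)!}=\frac{(4(2D+1)/\delta)^{2D}}{(2D)!}\le\omega^{-1}.
\]
This gives $\|v\|_\infty<\|v\|_\infty$, a contradiction.

Let $|P|$ attain its maximum at $(x^*,y^*)$. For all but $\delta n$ abscissae $x_i$ we have $|P(x_i,y^*)|\ge\omega\|P\|_\infty$. For each such $x_i$, the same argument in $y$ gives $|P(x_i,y_j)|\ge\omega^2\|P\|_\infty$ for all but $\delta m$ ordinates. Finally, $\omega^{-2}\le\Gamma(k,\delta)$.
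\end{proof}

In the rest of this section, $K_0/2\le k\le2\bar K$, and $S=\{z_1,\dots,z_k\}$ is drawn uniformly from $\cZ$ without replacement. Condition on any of the points other than $z_i$, and let $P\in\cP_k$ be determined by those points. As $k\le N/2$, Lemma \ref{remez} gives the conditional bound
\begin{equation}\label{small}
\PP\big(|P(z_i)|<\|P\|_\infty/\Gamma(k,\delta)\big)\le4\delta
\qquad\text{if }\delta\min(n,m)\ge7\sqrt k .
\end{equation}

Call a set $S$ of $k$ grid points \emph{rigid} if, for every $I\subset S$ and every $g\in\cG$,
\begin{equation}\label{rigid}
|g|\le2e^{-b|I|}\ \text{ on }I\quad\Longrightarrow\quad\|g\|_\infty\le e^{-b(|I|-\ve k)} .
\end{equation}
This property does not involve the data.

\begin{lemma}\label{rigidlem}
The random set $S$ is rigid with probability at least $1-e^{-k}$.
\end{lemma}

\begin{proof}
Let $r=\lceil\ve k/2\rceil$, fix $\delta$ with $(4\delta)^{\ve/2}\le2^{-6}e^{-1}$, and put $\Gamma=\Gamma(k,\delta)\le e^{C\sqrt k}$. For $1\le l\le k$, consider the following equations for $P\in\cP_l$:
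\[
P(z_i)=\pm1\quad(i\le k),\qquad P_j=\pm2\pi\Gamma\quad(j\le l).
\]
Choose $l$, then $l$ of these equations, and then $r$ indices $i$ whose points do not occur in the chosen equations. There are at most $k2^{4k}2^k\le2^{6k}$ choices. Call a choice bad if its system has a unique solution $P$ and $|P(z_i)|<\|P\|_\infty/\Gamma$ for all $r$ indices. By \eqref{small}, a given choice is bad with probability at most $(4\delta)^r$. So with probability at least $1-e^{-k}$ no choice is bad. Assume this.

Let $I\subset S$ and $|I|=l+r$ with $l\ge1$. We claim that $\|P\|_\infty\le2\Gamma\max_I|P|$ on $\cP_l$. Otherwise, after scaling, the compact polytope
\[
\{P\in\cP_l:\ |P|\le1\text{ on }I,\ \ |P_j|\le2\pi\Gamma\text{ for }j\le l\}
\]
contains an element with $\|P\|_\infty=2\Gamma$. By convexity it has a vertex with $\|P\|_\infty\ge2\Gamma$. This vertex is the unique solution of $l$ active constraints, and at least $r$ points of $I$ do not occur in them. At these points $|P|\le1<\|P\|_\infty/\Gamma$, which gives a bad choice.

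Now let $g\in\cG$ satisfy $|g|\le2e^{-b|I|}$ on $I$. The claim for $\Pi_lg$, together with \eqref{tail}, yields $\|g\|_\infty\le C\Gamma e^{-b(|I|-r)}\le e^{-b(|I|-\ve k)}$. If $|I|\le r$, then \eqref{rigid} follows from $\|g\|_\infty\le C$.
\end{proof}

For the lower bounds we need a dual property. A point $z\notin I$ is \emph{$\Gamma$-separated} from $I$ if some $P\in\cP_{|I|+1}$ satisfies $P=0$ on $I$, $P(z)=1$ and $\|P\|_\infty\le\Gamma$.

\begin{lemma}\label{sep}
With probability $1-o(1)$ the following hold.
\begin{itemize}
\item[(a)] Every $z\in S$ is $e^{k^{2/3}}$-separated from $S\setminus\{z\}$.
\item[(b)] If $k\le CL$, every $I\subset S$ can be ordered so that all but at most $L^{-1/8}|I|$ of its points are $e^{L^{4/5}}$-separated from the set of their predecessors in $I$.
\end{itemize}
\end{lemma}

\begin{proof}
For any set $I$, some nonzero element of $\cP_{|I|+1}$ vanishes on $I$. By \eqref{small}, a further sample point therefore fails to be $\Gamma(k,\delta)$-separated from $I$ with conditional probability at most $4\delta$. For (a), take $\delta=k^{-5/4}$, which is admissible because $\min(n,m)\ge k^2/4$, and sum over the $k$ points.

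For (b), take $\delta=e^{-L^{1/4}}$, so that $\log\Gamma(k,\delta)\le CL^{3/4}$. Order every $I$ by the indices of its points. A fixed set of $l$ indices has more than $L^{-1/8}l$ failures with probability at most $2^l(4\delta)^{L^{-1/8}l}$. The sum over all index sets is at most $\sum_{l\ge1}(8ke^{-L^{1/8}})^l=o(1)$.
\end{proof}

\section{The degree of ill--posedness: lower bounds}

By symmetry we may assume $\gamma=\alpha$. Distances between laws are in total variation. Recall that shifting a standard Gaussian vector changes its law by at most the length of the shift.

For $\kappa>0$, let $p$ be the least positive integer with $Ap^2\ge b\kappa$, and put
\[
\theta^\kappa=(1-\ve)Ep^{-\gamma}\phi_{p,1},\qquad h^\kappa=h_{\theta^\kappa}.
\]
Then $\|h^\kappa\|_\infty\le Ee^{-b\kappa}$. We shall hide the sign of $\pm h^\kappa$ by adding a random function
\begin{equation}\label{X}
X=\sum_{j\le J}\tau_jZ_j\phi_j ,
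\end{equation}
where the $Z_j$ are standard normal and independent of each other and of the $\sigma_z,W_z$.

\begin{lemma}\label{test}
Suppose that $\kappa\to\infty$ and
\begin{equation}\label{prior}
\sum_{j\le J}\lambda_j^{\alpha+\beta}e^{2A\lambda_j}\tau_j^2=o(\kappa^{-\gamma}).
\end{equation}
If the laws of the observations under $h=X+h^\kappa$ and $h=X-h^\kappa$ are at distance $o(1)$, then the minimax risk is at least $(1-o(1))(1-\ve)^2\rho(\kappa)$.
\end{lemma}

\begin{proof}
Write $X=h_Y$. By \eqref{prior} and Markov's inequality, there is an event of probability $1-o(1)$ on which the weighted norm of $Y$ defining $\cC$ is $o(\kappa^{-\gamma/2})$. Condition $X$ on this event. The two laws $\PP_\pm$ of the observations remain at distance $o(1)$, and now $Y\pm\theta^\kappa\in\cC$ and $\|Y\|=o(\|\theta^\kappa\|)$. For any estimator, integrating the parallelogram identity against the minimum of $\PP_+$ and $\PP_-$ gives
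\[
\tfrac12\EE_+\|\hat\theta-\theta^\kappa\|^2+\tfrac12\EE_-\|\hat\theta+\theta^\kappa\|^2\ge(1-o(1))\|\theta^\kappa\|^2 .
\]
By Minkowski's inequality, the same bound holds with $\pm\theta^\kappa$ replaced by $Y\pm\theta^\kappa$ on the left. Since $p^2\sim4\kappa/\pi$, the lemma follows.
\end{proof}

\begin{theorem}\label{lowknown}
If $K(Q)\le\bar K$, then $R^*(Q)\ge(1-o(1))\rho(K(Q))$.
\end{theorem}

\begin{proof}
Put $K=K(Q)$, $w_0=e^{-bK}$, $k=\lceil(1+\ve)K\rceil$ and $\kappa=(1+2\ve)k$. In \eqref{X} take $J=k$ and $\tau_j=\tau=e^{-b(1+\ve)k}$. Condition \eqref{prior} follows from \eqref{weyl}.

Let $S$ consist of the $k$ points with the smallest $\sigma_z$, ties being broken at random. It is a uniform random subset of $\cZ$. The sum $\sum_z\min(1,w_0^2/\sigma_z^2)$ has mean $K$ and variance at most $K$, so it is at most $k$ with probability $1-o(1)$. In that case $S$ contains every $z$ with $\sigma_z\le w_0$, and
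\[
\sum_{z\notin S}\sigma_z^{-2}\le k/w_0^2 .
\]
Condition on $(\sigma_z)$ and $S$ for which this bound and Lemma \ref{sep}(a) hold. There is $P\in\cP_k$ with $P=h^\kappa$ on $S$ and
\[
\|P\|_\infty\le ke^{k^{2/3}}Ee^{-b\kappa}=o(\tau).
\]
Thus replacing $X\pm h^\kappa$ by $X\pm(h^\kappa-P)$ changes each law by $o(1)$. After this replacement, and given $X$, the readings on $S$ have the same law for both signs. The laws of the other readings are at distance at most $2\|h^\kappa-P\|_\infty\sqrt k/w_0=o(1)$. Apply Lemma \ref{test} and let $\ve\to0$.
\end{proof}

When the $\sigma_z$ are not observed, exact sensors can be concealed among sensors with a suitably chosen noise level. Let $Q_{k,s}$ be the law with mass $k/N$ at $0$ and the remaining mass at $s$.

\begin{theorem}\label{lowunknown}
For every real $k\in[0,\bar K/2]$ there is $s\in(0,V]$ such that, uniformly in $k$,
\[
K(Q_{k,s})=(1+o(1))\max(k,K_0),\qquad R(Q_{k,s})\ge(1-o(1))\,\rho(\Psi(k)).
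\]
\end{theorem}

\begin{proof}
Put
\[
k^+=\max(k,K_0),\qquad\kappa=\min\{k^+,\Psi(k)+\ve k\},\qquad s=V\sqrt N\,e^{-b\kappa}.
\]
Then $K_0\le\kappa\le(1+4\ve)\Psi(k)$, and hence $s\le V$. For $K\ge\kappa$ we have $H(e^{-bK})\le k+V^{-2}$, so $K(Q_{k,s})\le k^++V^{-2}$. Together with \eqref{Klow}, this proves the first assertion. It suffices to show that
\begin{equation}\label{goal}
R(Q_{k,s})\ge(1-o(1))(1-\ve)^2\rho((1+\ve)\kappa),
\end{equation}
since $\ve$ may afterwards tend to zero slowly with $N$. If $\kappa=k^+$, Theorem \ref{lowknown} gives \eqref{goal}. Otherwise $0<k-\kappa\le\sqrt{2K_0k}-\ve k$, and therefore
\begin{equation}\label{gap}
K_0\le k\le\frac{2K_0}{\ve^2},\qquad\frac{(k-\kappa)^2}{k}\le2K_0-\ve^2k .
\end{equation}

\emph{Step 1: the prior.} In \eqref{X} take
\[
J=\lfloor k+k^{2/3}\rfloor,\qquad\tau_j=N^{-\ve^2/8}e^{-b\max(j,\kappa)} ,
\]
and let $h=X\pm h^{(1+\ve)\kappa}$. Since $J\le CL$, condition \eqref{prior} holds. We show that, for either sign, the law of the data is at distance $o(1)$ from $\PP_0=\mathcal N(0,s^2)^{\otimes N}$. Lemma \ref{test} then gives \eqref{goal}.

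Let $S=\{z:\sigma_z=0\}$. We have
\[
\sqrt N\,\EE\|h\|_\infty/s\le C(JN^{-\ve^2/8}+N^{-\ve/2})=o(1).
\]
So, at a cost $o(1)$, we may replace the readings outside $S$ by independent $\mathcal N(0,s^2)$ variables. Call $S$ \emph{good} if $k/2\le|S|\le J$ and both conclusions of Lemma \ref{sep} hold, with $|S|$ in place of $k$. The size of $S$ is binomial with mean $k$, and $S$ is uniform given its size. Hence $S$ is good with probability $1-o(1)$.

\emph{Step 2: a determinant.} Let $I$ be a subset of a good set $S$, let $l=|I|\ge1$, and let $\Sigma_I$ be the covariance matrix of $X|_I$. We claim that, uniformly in $I$,
\begin{equation}\label{det}
\sqrt{\det\Sigma_I}\ge N^{-o(1)l}\prod_{j\le l}\tau_j .
\end{equation}
Suppose that $z$ is $\Gamma$-separated from a set $I'$ of $j-1<J$ points by a function $P$. Let $\mu$ be evaluation at $z$ minus any linear combination of evaluations on $I'$. Since the $\tau_i$ are nonincreasing,
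\[
1=\mu(P)=\sum_{i\le j}P_i\,\mu(\phi_i)\le\frac{\pi\Gamma}{\tau_j}\sqrt{\operatorname{Var}\mu(X)} .
\]
The conditional standard deviation of $X(z)$ given $X|_{I'}$ is thus at least $\tau_j/(\pi\Gamma)$.

Order $I$ as in Lemma \ref{sep}(b), and write $\sqrt{\det\Sigma_I}$ as the product of the successive conditional standard deviations. With at most $L^{-1/8}l$ exceptions, the $j$-th factor is at least $\tau_je^{-L^{4/5}}/\pi$. An exceptional factor can only decrease if we condition on all other points of $S$. By Lemma \ref{sep}(a) it is therefore at least $\tau_Je^{-J^{2/3}}/\pi\ge N^{-C}\tau_j$. This proves \eqref{det}.

\emph{Step 3: the second moment.} Let $p_I$ be the density of $h|_I$, let $q_I$ be that of $\mathcal N(0,s^2)^{\otimes I}$, and put $\chi_I=\int p_I^2/q_I$ and $\chi_\emptyset=1$. Bounding one factor $p_I$ by its maximum gives
\[
\chi_I\le\frac{s^l}{\sqrt{\det\Sigma_I}}\ \EE\exp\Big(\sum_{z\in I}\frac{h(z)^2}{2s^2}\Big).
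\]
The exponent is at most $CJ^2N^{-1}(1+\sum_{j\le J}Z_j^2)$, so the expectation is at most $2$. By \eqref{det},
\[
\frac{\log\chi_I}{l}\le\Big(\frac12+\frac{\ve^2}{8}+o(1)\Big)L+\frac bl\sum_{j\le l}(j-\kappa)_+ .
\]
The last sum is at most $\frac12(l-\kappa)_+^2+l$. The function $l\mapsto(l-\kappa)_+^2/l$ has derivative in $[0,1]$, and $l\le k+k^{2/3}$. Hence \eqref{gap} gives
\[
\frac bl\sum_{j\le l}(j-\kappa)_+\le\frac b2(2K_0-\ve^2k)+o(L)\le\Big(\frac12-\frac{\ve^2}4+o(1)\Big)L .
\]
Consequently $\chi_I\le N^{(1-\ve^2/9)l}$.

The part of the modified law of the data on which $S$ is good has density
\[
\cL=\sum_{S\text{ good}}\PP(S)\,\frac{p_S}{q_S}(d|_S)
\]
with respect to $\PP_0$, and $\EE_0\cL=1-o(1)$. Integrating out the coordinates outside $S\cap S'$, we obtain
\[
\EE_0\cL^2=\sum_{S,S'\text{ good}}\PP(S)\PP(S')\chi_{S\cap S'}
\le1+\sum_{l\ge1}N^l\Big(\frac kN\Big)^{2l}N^{(1-\ve^2/9)l}=1+o(1).
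\]
Thus $\EE_0|\cL-1|=o(1)$, as required.
\end{proof}

\section{Estimators and their convergence}

The estimator looks for a candidate $h'\in\cH$ whose residuals $d_z-h'(z)$ have balanced signs and include unusually many small values. It infers from these values how accurate $h'$ must be, and truncates the Fourier expansion accordingly.

Let $F(t)=\PP(|\xi_z|\le t)$. The law of $\xi_z$ is symmetric and unimodal, possibly with an atom at $0$. Hence $F(t)/t$ is nonincreasing, and the density of $\xi_z$ on $\{|x|\ge t\}$ is at most $F(t)/(2t)$. As in \cite[Lemma 1]{PJL}, it follows that
\begin{equation}\label{anti}
\PP(|\xi_z-y|\le w)\le2wF(t)/t\qquad(|y|\ge t>0,\ w>0).
\end{equation}
Indeed, for $w\le t/2$ use the density bound at $t/2$. For $w>t/2$, the probability is at most $F(w)\le F(2w)\le2wF(t)/t$.

Divide $\Omega$ into $\lceil L^4\rceil^2$ equal squares, called \emph{cells}. Each contains at least $N/(2L^8)$ grid points. We say that an event holds \emph{overwhelmingly} if it fails with probability at most $Ce^{-cL^2}$.

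\begin{lemma}\label{cell}
If $g\in\cG$ and $t=\|g\|_\infty\ge e^{-L^2}$, then $g\ge t/2$ throughout some cell or $g\le-t/2$ throughout some cell.
\end{lemma}

\begin{proof}
By \eqref{weyl} and \eqref{tail}, $\|\nabla g\|_\infty\le\sum_j3\sqrt j\min(\pi t,2Ee^{-bj})$. Splitting the sum at $j=2L^2/b$ bounds it by $CL^3t$. Cells have diameter at most $CL^{-4}$, so we may take a cell where $|g|$ attains its maximum.
\end{proof}

Let $\cA\subset\cZ$, and write $\nu_B=|\cA\cap B|$ for a cell $B$. A candidate $h'\in\cH$ is \emph{balanced on $\cA$} if, for every cell $B$, the number of positive residuals on $\cA\cap B$ and the number of negative ones are both at most $\nu_B/2+L\sqrt{\nu_B}$.

\begin{lemma}\label{bal}
Let $\cA$ be a fixed set with at least $\nu\ge1$ points in each cell. Overwhelmingly, $h$ is balanced on $\cA$, and every $h'$ balanced on $\cA$ with $t=\|h'-h\|_\infty\ge e^{-L^2}$ satisfies $F(t)\le16L/\sqrt\nu$.
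\end{lemma}

\begin{proof}
The first assertion follows from Hoeffding's inequality. For the second we may assume $4L/\sqrt\nu<1$. Let $t^*$ be the least $t\ge0$ with $F(t)\ge4L/\sqrt\nu$. Then $\PP(\xi_z\le t^*)\ge\frac12+2L/\sqrt\nu$. So overwhelmingly, for every cell $B$, more than $\nu_B/2+L\sqrt{\nu_B}$ points of $\cA\cap B$ have $\xi_z\le t^*$, and the same holds for $\xi_z\ge-t^*$. The residuals of $h'$ are $\xi_z-(h'-h)(z)$. If $t>2t^*$, then $h'$ is not balanced in the cell given by Lemma \ref{cell}. Thus $0<t\le2t^*$, and $F(t)\le4F(t/4)\le16L/\sqrt\nu$.
\end{proof}

In particular, overwhelmingly, every $h'$ balanced on $\cZ$ satisfies
\begin{equation}\label{balZ}
\|h'-h\|_\infty<e^{-L^2}\qquad\text{or}\qquad F(\|h'-h\|_\infty)\le L^6/\sqrt N .
\end{equation}

We say that a number $\kappa$ is \emph{certified} for $h'\in\cH$ if $h'$ is balanced on $\cZ$ and one of the following holds.
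\begin{itemize}
\item[(I)] There is a rigid set $S$, of size $k\in[K_0/2,\bar K]$, on which $|d_z-h'(z)|\le e^{-bk}$, and
\[
\kappa=k-\sqrt{2K_0k}-4\sqrt\ve\,k .
\]
\item[(II)] There are integers $v,M$ with $|v|\le L^{3/2}$ and $L^4\le M\le N$ such that every cell contains at least $M$ grid points with $|d_z-h'(z)|\le e^{-v}$, and
\[
e^{-b\kappa}=L^7\sqrt N\,e^{-v}/M .
\]
\end{itemize}
Only finitely many values of $\kappa$ can occur. Let $\hat\kappa$ be the largest one that is certified for some $h_{\theta'}$ with $\theta'\in\cC$. Choose such a $\theta'$ and define
\begin{equation}\label{est}
\hat\theta=\Pi_{l(\hat\kappa)}\theta' .
\end{equation}
If no $\kappa\ge1$ is certified, put $\hat\theta=0$. The conditions above are closed in $(d,\theta')$ and $\cC$ is compact, so $\theta'$ can be chosen measurably. Neither $Q$ nor the $\sigma_z$ enter the definition.

We first show that certificates can be trusted. The term $\sqrt{2K_0k}$ arises in the next proof.

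\begin{lemma}\label{soundI}
Overwhelmingly, $\|h'-h\|_\infty\le e^{-b\kappa}$ whenever $\kappa$ is certified for $h'$ by {\rm(I)}.
\end{lemma}

\begin{proof}
Assume \eqref{balZ}, and suppose that (I) holds while $g=h'-h$ has $t=\|g\|_\infty>e^{-b\kappa}$. Put $t_j=e^{-b(j-\ve k)}$, and let $l$ be the least integer with $t_l<t$. Then $t\le e^bt_l$. Rigidity with $I=\emptyset$ gives $l\ge1$. Moreover $l\le\kappa+\ve k+1$, so
\begin{equation}\label{kl}
k-l\ge\sqrt{2K_0k}+3\sqrt\ve\,k .
\end{equation}
We also have
\begin{equation}\label{Ftl}
F(t_l)\le e^{b\ve k}/\sqrt N .
\end{equation}
For $t\ge e^{-L^2}$ this follows from \eqref{balZ}. Otherwise $bk>L^2$, and the right side exceeds $1$.

Since $t>t_l$, rigidity shows that fewer than $l$ points of $S$ have $|g|\le2e^{-bl}$. On $S$ we have $|\xi_z-g(z)|\le e^{-bk}$. Thus $S$ has an ordering $z_1,\dots,z_k$ such that
\begin{itemize}
\item[(a)] $|\xi_{z_j}|\le(e^b+1)t_l$ for $j\le l$;
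\item[(b)] $|\xi_{z_j}|\ge e^{-bl}$ for $j>l$;
\item[(c)] some element of $\cH$ is within $e^{-bk}$ of the data at $z_1,\dots,z_k$.
\end{itemize}

Now fix $k,l$ satisfying the deterministic conditions \eqref{kl} and \eqref{Ftl}, and fix an ordered rigid set of size $k$. We bound the probability of (a)--(c) by revealing the errors in order. Each step $j\le l$ succeeds with probability at most $CF(t_l)$.

Let $j>l$. Two elements of $\cH$ that fit the data within $e^{-bk}$ at $z_1,\dots,z_{j-1}$ differ there by at most $2e^{-bk}$. By rigidity they differ everywhere by at most $t_{j-1}$. So (c) confines $\xi_{z_j}$ to an interval of length at most $Ct_j$ determined by the earlier errors. In the region (b), the density of $\xi_{z_j}$ is at most $e^{bl}F(t_l)$. This step therefore succeeds with conditional probability at most
\[
CF(t_l)\,e^{b\ve k-b(j-l)} .
\]
Multiply these bounds and sum over the at most $N^k$ ordered sets. By \eqref{Ftl}, the result is at most
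\[
C^kN^{k/2}\exp\Big(2b\ve k^2-\frac b2(k-l)^2\Big)\le C^ke^{-5b\ve k^2/2},
\]
where we used $N^{k/2}=e^{bK_0k}$ and \eqref{kl}. The sum over $1\le l\le k$ and $k\ge K_0/2$ is at most $e^{-cL^2}$.
\end{proof}

\begin{lemma}\label{soundII}
Overwhelmingly, $\|h'-h\|_\infty\le e^{-b\kappa}$ whenever $\kappa$ is certified for $h'$ by {\rm(II)}.
\end{lemma}

\begin{proof}
Put $w_*=e^{-2L^{3/2}}$. By \eqref{tail}, truncating after $CL^{3/2}$ terms and rounding the coefficients produces a $w_*$-net of $\cG$ in the uniform norm with at most $e^{CL^3}$ elements. For an element $\tilde g$ of the net, a cell $B$ and an admissible $w=e^{-v}$, let
\[
U=\#\{z\in\cZ\cap B:\ |\xi_z-\tilde g(z)|\le2w\}.
\]
Chernoff's inequality gives $\PP(U\ge x)\le2^{-x}$ for $x\ge6\,\EE U$. Hence, overwhelmingly, $U<\max(6\,\EE U,L^4)$ for all $\tilde g,B,v$. Assume this and \eqref{balZ}.

Suppose that (II) holds while $g=h'-h$ has $t=\|g\|_\infty>L^7\sqrt N\,w/M$. Then $t\ge4w_*\ge e^{-L^2}$. Choose $\tilde g$ in the net within $w_*$ of $g$, and choose $B$ by Lemma \ref{cell}. On $B$ we have $|\tilde g|\ge t/4$, and $U\ge M\ge L^4$. By \eqref{anti} and \eqref{balZ},
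\[
M\le6\,\EE U\le96\,NwF(t)/t\le96\,L^6\sqrt N\,w/t<M ,
\]
a contradiction.
\end{proof}

It remains to show that the true $h$ has a good certificate. From now on let
\[
K=\min\{K(Q),\bar K\},\qquad w_0=e^{-bK},\qquad w_1=e^{b\ve K}w_0,\qquad \nu(s)=NQ([0,s]).
\]
The next lemma says that $K$ modes are resolved either by about $K$ very accurate sensors or by averaging over many less accurate ones.

\begin{lemma}\label{dich}
At least one of the following holds.
\begin{itemize}
\item[(A)] $\nu(w_1)\ge(1-\ve)K$.
\item[(B)] $K\le K_0/\ve$, and some $s\in[w_1,\sqrt N\,w_0]$ satisfies $\nu(s)\ge(s/w_0)^2/L$.
\end{itemize}
In case {\rm(B)} we have $\nu(s)\ge s/w_0\ge N^c$.
\end{lemma}

\begin{proof}
By \eqref{KQ} and Fubini's theorem,
\[
K\le H(w_0)=\int_{w_0}^\infty2w_0^2s^{-3}\nu(s)\,ds .
\]
If (A) fails, the range $s\le w_1$ contributes at most $(1-\ve)K$. The range $s\ge\sqrt N\,w_0$ contributes at most $1$. Since $\ve K>2$, we must have $w_1<\sqrt N\,w_0$, that is, $\ve K<K_0$, and the middle range must contribute more than $1$. This is impossible if $\nu(s)<(s/w_0)^2/L$ throughout that range. The last assertion follows from $s/w_0\ge e^{b\ve K}$ and \eqref{Klow}.
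\end{proof}

\begin{lemma}\label{complete}
With probability at least $1-Ce^{-cK}-Ce^{-cL^2}$, some $\kappa\ge(1-24\sqrt\ve)\Psi(K)$ is certified for $h$.
\end{lemma}

\begin{proof}
By Lemma \ref{bal}, $h$ is overwhelmingly balanced. Suppose that $\nu(s)\ge N^c$ and $|\log s|\le CL$, and choose the integer $v$ with $s\le e^{-v}<es$. In each cell, the expected number of points with $|\xi_z|\le e^{-v}$ is at least $\nu(s)/(4L^8)$. By Chernoff's inequality, (II) holds overwhelmingly with $M=\lceil\nu(s)/L^9\rceil$, and then
\begin{equation}\label{certII}
e^{-b\kappa}\le eL^{16}\sqrt N\,s/\nu(s).
\end{equation}
The choice $s=V$ always certifies a value $\kappa\ge K_0-C\log L$.

In case (B), \eqref{certII} and \eqref{Klow} give a certified value
\[
\kappa\ge K-K_0-C\log L\ge K-\sqrt{2K_0K}.
\]
In case (A), put $k=\lfloor(1-2\ve)K\rfloor$. Then $e^{-bk}\ge e^{b\ve K}w_1$, so $NF(e^{-bk})\ge(1-\ve-o(1))K$. With probability at least $1-e^{-cK}$, at least $k$ points have $|\xi_z|\le e^{-bk}$. The $k$ points with the smallest $|\xi_z|$, ties being broken at random, form a uniform random set, to which Lemma \ref{rigidlem} applies. Thus, with the stated probability, (I) certifies a value
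\[
\kappa\ge K-\sqrt{2K_0K}-6\sqrt\ve\,K .
\]
Take the larger of the two certified values and use $K\le4\Psi(K)$.
\end{proof}

We can now state and prove the main result.

\begin{theorem}\label{main}
Let $N=nm\to\infty$ with $\min(n,m)\ge N^{c_0}$.
\begin{itemize}
\item[(i)] Uniformly over the laws $Q$ on $[0,V]$ with $K(Q)\le\bar K$,
\[
R^*(Q)=(1+o(1))\,\rho(K(Q)).
\]
\item[(ii)] There is an estimator $\hat\theta$, using neither $Q$ nor the $\sigma_z$, such that uniformly over all laws $Q$ on $[0,V]$, with $K=\min\{K(Q),\bar K\}$,
\[
\sup_{\theta\in\cC}\EE\|\hat\theta-\theta\|^2\le(1+o(1))\,\rho\Big(\max\big\{K_0,\ K-\sqrt{2K_0K}\big\}\Big).
\]
\item[(iii)] Uniformly in $0\le k\le\bar K/2$,
\begin{align*}
\sup_{Q(\{0\})\ge k/N}R^*(Q)&=(1+o(1))\,\rho(\max\{K_0,k\}),\\
\sup_{Q(\{0\})\ge k/N}R(Q)&=(1+o(1))\,\rho\Big(\max\big\{K_0,\ k-\sqrt{2K_0k}\big\}\Big).
\end{align*}
The estimator in {\rm(ii)} attains the second value for all these $k$ simultaneously.
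\item[(iv)] The price of unknown variances satisfies
\[
\sup_{K(Q)\le\bar K}\frac{R(Q)}{R^*(Q)}\longrightarrow(2+\sqrt3)^{\min(\alpha,\beta)} .
\]
\end{itemize}
\end{theorem}

\begin{proof}
We begin with (ii). By Lemmas \ref{soundI}, \ref{soundII} and \ref{complete}, the quantities in \eqref{est} satisfy
\[
\|h_{\theta'}-h\|_\infty\le e^{-b\hat\kappa},\qquad\hat\kappa\ge(1-24\sqrt\ve)\Psi(K),
\]
except on an event of probability at most $Ce^{-cK}+Ce^{-cL^2}=o(K^{-\gamma})$. The loss never exceeds $4E^2$. By Lemma \ref{cut}, the risk is at most
\[
(1+o(1))(1-24\sqrt\ve)^{-\gamma}\rho(\Psi(K)).
\]
This is uniform in $Q$ and $\theta$, so we may let $\ve$ tend to zero slowly with $N$, independently of $Q$.

Next we show that $R^*(Q)\le(1+o(1))\rho(K)$ for every $Q$. In case (A), let $S$ consist of the $k=\lfloor(1-2\ve)K\rfloor$ points with the smallest $\sigma_z$. Ties are broken at random; this randomization can be averaged out at the end because the loss is convex. With probability at least $1-Ce^{-cK}$, the set $S$ is rigid, and $\sigma_z\le w_1$ and $|\xi_z|\le e^{-bk}$ on $S$. Choose $h'\in\cH$ within $e^{-bk}$ of the data on $S$. By \eqref{rigid},
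\[
\|h'-h\|_\infty\le e^{-b(1-\ve)k}.
\]

In case (B), let $\cA=\{z:\sigma_z\le s\}$. Overwhelmingly, it has at least $\nu(s)/L^9$ points in each cell. Given $\cA$, the errors on $\cA$ follow our model with $Q$ conditioned on $[0,s]$, for which $F(t)\ge\frac12\min(1,t/s)$. Choose $h'$ balanced on $\cA$ and put $t=\|h'-h\|_\infty$. By Lemma \ref{bal}, overwhelmingly, either $t<e^{-L^2}\le w_0$ or
\[
\min(1,t/s)\le32L^{11/2}/\sqrt{\nu(s)}\le32L^6w_0/s<1 .
\]
Hence $t\le32L^6e^{-bK}$.

In both cases, apply Lemma \ref{cut} with $\kappa=(1-4\ve)K$, and return $0$ if no $h'$ exists. The exceptional events are negligible as before. Letting $\ve\to0$ proves the bound for $R^*(Q)$. Together with Theorem \ref{lowknown}, it gives (i).

The upper bounds in (iii) follow from the two bounds just proved and \eqref{Klow}. The lower bounds follow from Theorems \ref{lowknown} and \ref{lowunknown}.

Finally, (i), (ii) and \eqref{psi} give $R(Q)/R^*(Q)\le(1+o(1))(2+\sqrt3)^\gamma$ when $K(Q)\le\bar K$. The law provided by Theorem \ref{lowunknown} for $k=(2+\sqrt3)K_0$ attains this value. This proves (iv).
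\end{proof}

\noindent{\bf Remark.} The upper bounds restrict $\bar K$ only through Lemma \ref{rigidlem}, where $\delta$ is fixed. They therefore remain valid when $\bar K$ is replaced by any larger sequence that is $o(\min(n,m)^2)$.

\section{Examples}

We evaluate the asymptotic formulas in two cases and then discuss the assumptions.

\medskip
\noindent\textit{Example 1.} Let each sensor be exact with probability at least $k/N$, with nothing known about the others except the bound $V$. Table \ref{tab} lists the values given by Theorem \ref{main}(iii). Identified exact sensors improve the leading term of the risk once their number passes $K_0=\pi\log N/(8A)$. Unidentified ones do so, in the worst case, only once it passes
\[
(2+\sqrt3)\,\frac{\pi\log N}{8A}.
\]

\begin{table}[ht]
\centering
\caption{Modes resolved, in units of $K_0$, with $k$ exact sensors on average.}\label{tab}
\smallskip
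\begin{tabular}{lcccccc}
\toprule
$k/K_0$ & $1$ & $2$ & $2+\sqrt3$ & $8$ & $18$ & $50$\\
\midrule
Variances known & $1$ & $2$ & $2+\sqrt3$ & $8$ & $18$ & $50$\\
Variances unknown & $1$ & $1$ & $1$ & $4$ & $12$ & $40$\\
Ratio of risks & $1$ & $2^\gamma$ & $(2+\sqrt3)^\gamma$ & $2^\gamma$ & $(3/2)^\gamma$ & $(5/4)^\gamma$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textit{Example 2.} Polynomial rates do not require exact sensors. Let $n=m$ and $r>3$, and let $Q$ be the fixed law with $\PP(\log(V/\sigma_z)>x)=(1+x)^{-r}$ for $x\ge0$. Then $H(w)\sim N(\log(1/w))^{-r}$ as $w\to0$, so $K(Q)\sim(Nb^{-r})^{1/(1+r)}=o(\bar K)$. Since $K(Q)/K_0\to\infty$, we obtain
\[
R(Q)\sim R^*(Q)\sim E^2\Big(\frac\pi4\Big)^\gamma\Big(\frac{b^r}{N}\Big)^{\gamma/(1+r)} .
\]
Here the unknown variances cost nothing, even in the leading constant.

\medskip
\noindent\textit{Example 3.} Some assumption on the positions of the accurate sensors is needed. If they all lie on one line $y=y_j$, they cannot detect any multiple of $\sin px\,\sin y\,(\cos y-\cos y_j)$. If the other sensors have a fixed positive noise level, testing such a function against zero, with $p$ a large multiple of $\sqrt L$, shows that the rate remains logarithmic.

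\medskip
\noindent\textit{Example 4.} Some knowledge of the source is also needed. In \cite{MKTT}, $f(\cdot,\cdot,t)\in\cC$ is observed on the grid with independent Brownian errors of a fixed amplitude $\vartheta>0$. Assume $\gamma=\alpha$, and take
\[
\theta=\pm Ep^{-\gamma}\phi_{p,1},\qquad f=\mp c_p\,t\,\phi_{p,1},\qquad
c_p=Ep^{-\gamma}\Big/\int_0^Tt\,e^{(p^2+1)\int_0^ta}\,dt\le Cp^2e^{-Ap^2}.
\]
Both signs give $h=0$. By the Cameron--Martin formula, the laws of the source data have Kullback--Leibler divergence at most $CNc_p^2/\vartheta^2$. This tends to zero when $Ap^2\ge(1+\ve)L/2$. The risk is then at least $(1-o(1))\rho(K_0)$, even if every final reading is exact.

\section{Conclusion}

Accurate sensors placed at random can remove the logarithmic rate of the backward heat problem even when they are not identified. Among laws with a given value of $K(Q)$, the worst case reduces the number of resolved modes from $K$ to $\max\{K_0,K-\sqrt{2K_0K}\}$. In the range $K(Q)\le\sqrt{\min(n,m)}$, the risk therefore increases asymptotically by at most the factor $(2+\sqrt3)^{\min(\alpha,\beta)}$, and this factor is attained. We have not proved matching lower bounds beyond that range. The estimator involves an exhaustive search over sets of sensors, and we do not know what can be attained in polynomial time.

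\end{document}
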